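# Multipath Private Communication with a Short Reply: The Optimal Leakage for Long Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multipath setting of Ahmadi and Safavi-Naini, Alice, Bob and a passive eavesdropper Eve can access $t_a$, $t_b$ and $t_e$ out of $n$ paths at a time, and there is no shared key. When $t_b\le t_e<n$, Alice can send a private message only if Bob also transmits. We ask how much he must transmit. Suppose that everything Alice hears from him takes at most $K$ values, and let $d=\lfloor t_e/t_b\rfloor$. For $K>d$, we prove that the optimal leakage of error-free protocols of unrestricted duration is
$$1-(1-1/K)^d,$$
up to an additive $d2^{-k}$ for $k$-bit messages. We determine the optimum to the same accuracy for every $K$ and every error probability. The lower bound allows any number of rounds, while the matching scheme uses one public reply. Asymptotically perfect transmission therefore needs a reply length that is unbounded, and arbitrarily slow growth suffices.

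We give two extensions. First, the displayed leakage does not increase when the message goes to any number of receivers, each with a $K$-valued reply. Second, we determine the effect of limited time. For fixed $t_b$, $t_e\approx\beta n$, $K\gg n$, long messages and vanishing error, restricting the duration to $2^{o(n)}$ multiplies the optimal leakage by $\beta^{-1}\ln\frac1{1-\beta}+o(1)$.

**Keywords:** Private message transmission, information-theoretic security, feedback, frequency hopping

## 1 Introduction

An eavesdropper who cannot watch every route of a network, or every frequency of a band, will sometimes miss a packet. Ahmadi and Safavi-Naini [1] showed that this alone permits private message transmission (PMT), without keys or computational assumptions. Their positive result holds even when Eve watches all paths but one, provided that Bob talks back. If he stays silent and Eve has as many paths as he does, she can run his program and read the message.

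The cost of talking back matters. A receiver may have little energy or a narrow uplink, and every transmission may reveal its position. In the two-way scheme of [1], Bob sends a number of bits proportional to the length of the message. We ask what lies between this and silence: *how much privacy can a given number of bits from Bob provide?*

### 1.1 Our work: PMT with a short reply

A protocol has *reply size* $K$ if all of Alice's observations together take at most $K$ values, once her message and coins are fixed. For example, $f$ bits on a fixed path give $K=2^f$. Leakage is measured in statistical distance. We assume $t_b\le t_e<n$ and put $d=\lfloor t_e/t_b\rfloor$.

**The optimal leakage.** Eve has enough paths to run $d$ independent copies of Bob. A copy that would have given the same reply as Bob decodes as well as he does. This attack uses very little of Eve's freedom, since she could also follow many hopping sequences in part, exploit their overlaps, or change her plan as she listens. We construct a protocol against which none of this helps.

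<center><i>For long messages and unrestricted duration, an eavesdropper with t<sub>e</sub> paths is worth exactly ⌊t<sub>e</sub>/t<sub>b</sub>⌋ honest receivers.</i></center>

The resulting optimum does not depend on $n$, $t_a$ or the packet length $\lambda$. Extra rounds do not improve it, and neither does hiding the reply from Eve. It can be approached at every rate below $1-\frac{t_e}{n}-\frac1\lambda\big(1+\frac{\log n}{\min(t_a,t_b)}\big)$.

**Many receivers.** Separate transmissions to $r$ receivers would give Eve $r$ separate chances. A joint protocol forces her to divide her paths among the receivers once and for all. For error-free protocols with replies that are not too small, the optimal leakage is the value of a knapsack problem. For identical receivers it is independent of $r$.

**Limited duration.** In a short protocol Eve can run more than $d$ copies, because their paths overlap. We locate, up to polynomial factors, the duration at which each additional copy stops being available to her.

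Table 1 collects the closed forms. Theorems 1 and 2 also cover $K\le d$ and positive error.

**Table 1.** Optimal leakage of error-free PMT for long messages.

| Protocols | Conditions | Optimal leakage |
|---|---|---|
| One receiver, any duration | $K>d$ | $1-(1-1/K)^d$ |
| $r$ identical receivers, any duration | $K>d$ | $1-(1-1/K)^d$ |
| One receiver, duration $2^{o(n)}$ | $t_b$ fixed, $t_e=\lfloor\beta n\rfloor$, $K/n\to\infty$, $2\log K\le k\le 2^{o(n)}$ | $(1+o(1))\frac{n}{t_bK}\ln\frac1{1-\beta}$ |

### 1.2 Related work

**Multipath transmission.** The closest results are the two endpoints in [1]. Its Proposition 2 proves one-way impossibility by running one copy of Bob, and its Theorem 6 gives the scheme $\mathcal F_3$, in which Bob's transmission has linear length. Later work treats path hopping as a moving-target defence [16], studies side channels in its implementation [15], and combines multiple paths with symmetric cryptography [10]. We know of no earlier determination of the leakage as a function of the reply size in this setting.

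**Limited discussion.** Maurer [12] showed that public discussion can overcome an eavesdropper's advantage. In secure message transmission [4], Garay, Givens and Ostrovsky [7] minimize the use of a public channel. Their honest parties access every wire, and the difficulty comes from active corruption.

**Puzzles and bounded storage.** Our main scheme follows the pattern of Merkle's puzzles [14]: Alice offers many items, and Bob opens one and reports a label. Here Eve is limited by her access to paths, not by computation. Haitner et al. [9] prove lower bounds on the total communication of certain random-oracle key agreement protocols. Attacks that simulate many copies of an honest party appear in the bounded-storage lower bound of Dziembowski and Maurer [5].

**Borrowed tools.** Our timetables are robust versions of perfect hash families [6] and are closely related to list-recoverable codes [8]. We use privacy amplification [3] with Toeplitz matrices [11]. The high-rate stage combines standard ingredients: the coordinated transmission of [1], coset coding [17], and the passing of a key from one block to the next, as in [2]. We do not claim that its rate is optimal.

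### Notation

We write $[K]=\{1,\dots,K\}$ and identify the paths with $\mathbb Z_n$. Statistical distance is denoted by $SD$, and $\log$ has base 2. Throughout,
$$d=\lfloor t_e/t_b\rfloor,\qquad t_{ab}=\min(t_a,t_b),\qquad \phi_m(x)=1-(1-x)^m .$$

## 2 Preliminaries

**Tail bounds.** We use three standard inequalities (see [13]).

- *Chernoff.* A binomial variable with mean $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$.
- *Azuma–Hoeffding.* If $Z_1,\dots,Z_q\in[0,1]$ each have conditional mean at most $\beta$ given the past, then $\Pr(\sum Z_i>(\beta+\gamma)q)\le e^{-2\gamma^2q}$.
- *McDiarmid.* Suppose a function of $m$ independent variables changes by at most $t$ when one variable changes. Then it deviates from its mean by $x$ or more in a given direction with probability at most $e^{-2x^2/(mt^2)}$.

**Toeplitz matrices.** A binary $\ell\times T$ Toeplitz matrix $G$ is described by $\ell+T-1$ bits. If these bits are uniform and $a\in\mathbb F_2^\ell$ is nonzero, then $a^{\mathsf T}G$ is uniform on $\mathbb F_2^T$ [11].

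## 3 Problem Description

### 3.1 The multipath setting

We use the $(n,t_a,t_b,t_e,\lambda)$-multipath setting, with views as in [1, Appendix D]. We assume $1\le t_a\le n$ and $1\le t_b\le t_e<n$.

A protocol consists of a fixed public sequence of time intervals, each assigned to one speaker. The speaker puts a $\lambda$-bit packet on each path of a nonempty set, within his or her access limit. At the start of the interval, the listener and Eve choose sets of paths within their own limits. On each chosen path they see the packet, or $\bot$ if the path is idle. Listening cannot be observed.

The parties have independent private coins. Every choice, including Eve's, may depend on that party's earlier observations. Eve is passive and computationally unbounded, and her view includes her coins.

### 3.2 Protocols and reply size

**Definition 1 (PMT [1]).** A protocol for $k$-bit messages has *error* $\delta$ and *leakage* $\epsilon$ if, for all messages $s,s_1,s_2$ and every strategy of Eve,
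$$\Pr(\hat S\ne s)\le\delta,\qquad SD\big(View_E(s_1),View_E(s_2)\big)\le\epsilon .$$
Its *rate* is $k$ divided by the total number of transmitted bits. A sequence of protocols with increasing $k$, whose error and leakage decrease to zero, is an *asymptotically perfect (AP) family*.

**Definition 2.** The *reply* is the sequence of all of Alice's observations. A protocol has *reply size* $K$ if, for every message and every value of Alice's coins, the reply takes at most $K$ values as Bob's coins vary. Its *duration* $T$ is the number of intervals in which Alice speaks.

The reply size thus counts information carried by Bob's choice of paths as well as by his packets.

Our schemes have a property that is convenient for composition. A protocol is *$\epsilon$-hiding* if, for every strategy of Eve, there is a measure $\nu$ of mass at least $1-\epsilon$ such that the law of $View_E(s)$ dominates $\nu$ for every $s$. Such a protocol has leakage $\epsilon$.

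### 3.3 The leakage function

A *profile* is a pair $(p,g)$, where $p$ is a probability vector on $[K]$ and $0\le g_\tau\le p_\tau$. One should think of $p_\tau$ as the probability that Bob replies $\tau$, and of $g_\tau$ as the probability that he replies $\tau$ and decodes correctly. For $m\ge1$, let $\Gamma_m(K)$ be the convex hull of the points
$$\Big(1-\sum_\tau g_\tau,\ \ \sum_\tau p_\tau\,\phi_m(g_\tau)\Big) \tag{1}$$
over all profiles. This set is compact. Define
$$\Lambda_m(K,\delta)=\min\{y:\ (x,y)\in\Gamma_m(K),\ x\le\delta\}.$$

**Lemma 1.** *For every $K$, we have $\Lambda_m(K,0)=1-\max_p\sum_\tau p_\tau(1-p_\tau)^m$. For $K>m$ and $\delta\in[0,1]$,*
$$(1-\delta)\,\phi_m\Big(\frac{1-\delta}K\Big)\le\Lambda_m(K,\delta)\le\phi_m\Big(\frac1K\Big).$$
*In particular, $\Lambda_m(K,0)=1-(1-1/K)^m$ when $K>m$.*

*Proof.* See Appendix A.

## 4 PMT with a Short Reply

### 4.1 Lower bound: copies of Bob

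**Theorem 1.** *Every protocol for $k$-bit messages with reply size $K$, error $\delta$ and leakage $\epsilon$ satisfies*
$$\epsilon\ge\Lambda_d(K,\delta)-d2^{-k}.$$
*This holds for any number of rounds, even against an Eve who listens only while Alice speaks.*

*Proof.* See Appendix B.

### 4.2 Giving each hopping sequence its own pad

To match Theorem 1, we must reduce an arbitrary Eve to $d$ honest listeners. We publish many hopping sequences and attach a one-time pad to each. Anyone who follows a sequence to the end learns its pad. The sequences are arranged so that any $d+1$ of them often occupy more than $t_e$ paths together. Eve must then miss many packets on all but $d$ of them.

Formally, let $\mathcal W$ be a set of $N$ *tracks*, where track $w$ has a *width* $t(w)\in[n]$. Except in Section 5.1, all widths equal $t_b$. A *timetable* of length $T_0$ assigns a set $B_i(w)$ of at most $t(w)$ paths to each track $w$ and each $i\in[T_0]$. A set $S\subseteq\mathcal W$ is *$L$-wide* if
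$$\Big|\bigcup_{w\in S}B_i(w)\Big|>t_e$$
for at least $L$ values of $i$.

*Pad distribution, with pad length $\ell$.*

1. In interval $i\in[T_0]$, Alice sends a fresh uniform bit $X_i$, padded with zeros, on a fresh uniform path $A_i$.
2. For each track $w$, she sends an independent uniform $\ell\times T_0$ Toeplitz matrix $G_w$ on path 1.

Let $I(w)=\{i:A_i\in B_i(w)\}$. The *pad* of $w$ is
$$P_w=\sum_{i\in I(w)}X_i\,G_w[i]\ \in\mathbb F_2^\ell,$$
where $G_w[i]$ is the $i$-th column. Alice knows every pad. A receiver who listens on $B_i(w)$ throughout Step 1, and then on path 1, knows $P_w$.

Let $U$ be the set of intervals of Step 1 in which Eve does not listen on $A_i$. Given a threshold $h$, the set of *caught* tracks is
$$\mathcal C=\{w:\ |I(w)\cap U|<h\}.$$
Let $\Omega$ consist of Eve's view of Step 1, all the $A_i$, and all the matrices. It determines $U$ and $\mathcal C$.

**Lemma 2.** *Let $\mathcal S$ be a family of $L$-wide sets, each with at most $m$ tracks, and let $L\ge2nmh$. The following hold for every strategy of Eve, with exceptional events that are determined by $\Omega$.*

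*(a) Except with probability $|\mathcal S|e^{-L/(8n)}$, no member of $\mathcal S$ is contained in $\mathcal C$.*

*(b) Except with probability $2^{N\ell-h}$, the pads of the uncaught tracks are, given $\Omega$, jointly uniform and independent of the pads of the caught tracks.*

*(c) For each fixed $w$, except with probability $2^{\ell-h}$, either $w$ is caught or $P_w$ is uniform given $\Omega$.*

*Proof.* See Appendix C.

The necessary length of a timetable depends on how easily independent receivers spread over many paths. Define
$$\pi(m,t)=\max_\mu\ \Pr\big(|B_1\cup\dots\cup B_m|>t\big),$$
where the $B_j$ are independent with law $\mu$, and $\mu$ ranges over distributions on sets of at most $t_b$ paths. Since $t_e<n$, we have $\pi(m,t_e)>0$ exactly when $m>d$.

**Lemma 3.** *(a) If every member of $\mathcal S$ has total width greater than $t_e$, there is a timetable of length $L|\mathcal S|$ in which every member of $\mathcal S$ is $L$-wide.*

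*(b) If all widths equal $t_b$, $m>d$ and $L>4m\ln N$, there is a timetable of length $\lceil 2L/\pi(m,t_e)\rceil$ in which every set of $m$ tracks is $L$-wide.*

*Proof.* See Appendix C.

### 4.3 An optimal three-round scheme

With $K$ tracks, Bob could simply announce the one he followed. This gives leakage about $d/K$, because Eve can choose $d$ different tracks. To do better, we use many more tracks and hide a random reply inside each. Eve then cannot prevent her tracks from carrying the same reply.

Fix $m>d$ and $\eta\in(0,1)$; the main case is $m=d+1$. Put
$$N=\Big\lceil\frac{3m}\eta\Big\rceil,\quad \ell=k+1+\lceil\log K\rceil,\quad h=N\ell+\Big\lceil\log\frac3\eta\Big\rceil,\quad L=\Big\lceil2nmh+8n\ln\frac{3N^m}\eta\Big\rceil. \tag{2}$$
Take a timetable from Lemma 3 in which every set of $m$ tracks is $L$-wide. Fix a finite mixture of profiles that attains $\Lambda_{m-1}(K,\delta)$.

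*Scheme $\mathcal G_1$.* Everything after Step 1 of the pad distribution is sent on path 1.

1. **Offer.** Alice runs the pad distribution, while Bob follows a uniformly random track $W$. Alice draws a profile $(p,g)$ from the mixture, and independent uniform keys $\kappa_1,\dots,\kappa_K\in\{0,1\}^k$. Independently for each track, she draws a label $(\tau_w,v_w)\in[K]\times\{0,1\}$ with
$$\Pr(\tau_w=\tau)=p_\tau,\qquad \Pr(\tau_w=\tau,\ v_w=1)=g_\tau .$$
For every $w$ she sends $(\tau_w,\ v_w,\ v_w\kappa_{\tau_w})\oplus P_w$.
2. **Reply.** Bob removes $P_W$ from the item of his track and sends $\tau_W$.
3. **Delivery.** Alice sends $s\oplus\kappa_{\tau_W}$. Bob decrypts it if $v_W=1$, and otherwise outputs an arbitrary message.

When $\delta=0$ and $K\ge m$, one can take every $v_w=1$ and every $\tau_w$ uniform.

**Theorem 2.** *For all $k,K\ge1$, $\delta\in[0,1]$ and $\eta\in(0,1)$, the scheme $\mathcal G_1$ with $m=d+1$ has reply size $K$ and error $\delta$, and is $(\Lambda_d(K,\delta)+\eta)$-hiding. With the setting, $K$ and $\eta$ fixed, it transmits $O(k)$ bits.*

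*Proof.* See Appendix D.

Combining Theorems 1 and 2 with Lemma 1 gives our main conclusion.

**Corollary 1.** *Let $\epsilon^*$ be the infimum of the leakage over all protocols for $k$-bit messages with reply size $K$ and error $\delta$. Then*
$$\Lambda_d(K,\delta)-d2^{-k}\le\epsilon^*\le\Lambda_d(K,\delta).$$
*For $\delta=0$ and $K>d$, the limit of $\epsilon^*$ as $k\to\infty$ is $1-(1-1/K)^d$.*

**Remark 1 (a one-bit reply).** For $K=2$ and $\delta=0$, the optimal leakages at $d=1,2,3,4$ are $\frac12,\frac34,\frac78,\frac{11}{12}$. Indeed, with $x=p_1p_2\le\frac14$, the sums in Lemma 1 are $2x$, $x$, $x(1-2x)$ and $x(1-3x)$. Thus at $d=4$ the best reply bit is biased. Taking $p_1=1/(d+1)$ shows that one bit always gives leakage below $1-\frac1{e(d+1)}$.

### 4.4 A short reply at a high rate

The rate of $\mathcal G_1$ is small, but the scheme is needed only once. After it has delivered a hopping key, Alice can supply all later keys herself.

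*Scheme $\mathcal G_2$.*

1. Alice uses $\mathcal G_1$ to send a uniform key $J\in\mathbb Z_n^q$.
2. She then sends $q$ blocks of $q$ intervals each. In interval $i$ of a block, she and Bob use the paths $J_i,\dots,J_i+t_{ab}-1$. The packets of the block encode, in a coset code, a piece of the message and a fresh key $J$ for the next block.

**Theorem 3.** *Fix $K$, $\delta$, $\eta>0$ and*
$$0<R<1-\frac{t_e}n-\frac1\lambda\Big(1+\frac{\log n}{t_{ab}}\Big). \tag{3}$$
*For all sufficiently large $q$, the scheme $\mathcal G_2$ can be instantiated with reply size $K$, error $\delta$, leakage $\Lambda_d(K,\delta)+\eta$ and rate at least $R$.*

*Proof.* See Appendix E.

**Corollary 2.** *No AP family has bounded reply size. For every function $K(k)\to\infty$, there is an error-free AP family whose members have reply size at most $K(k)$. For any $R$ satisfying (3), all its members can have rate at least $R$.*

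*Proof.* A bounded reply size may be taken to be a constant $K>d$. Theorem 1 and Lemma 1 then give $\liminf\epsilon\ge\phi_d(1/K)>0$. Conversely, build the $i$-th member from Theorem 2 or 3 with reply size $d+i$, $\delta=0$ and $\eta=1/(i+1)$. Choose its message length larger than the previous one and so large that $K(k)\ge d+i$. ∎

## 5 Many Receivers and Limited Duration

### 5.1 Many receivers

Suppose that Alice sends one message to $r$ receivers with independent coins, and that receiver $j$ can access $t_j\in[n]$ paths. Each interval has one speaker, and everyone else may listen. Receiver $j$ has reply size $K_j$ if, once the message and the coins of the other honest parties are fixed, their joint observations take at most $K_j$ values.

Eve must now decide how many copies of each receiver to run. Define
$$\Lambda^*=1-\min\Big\{\prod_{j=1}^r\Big(1-\frac1{K_j}\Big)^{m_j}:\ m_j\in\mathbb Z_{\ge0},\ \sum_jm_jt_j\le t_e\Big\}.$$

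**Theorem 4.** *Let $t_e<n$, and let $K_j>t_e/\min_it_i$ for every $j$. Consider protocols with these reply sizes in which every receiver decodes a $k$-bit message without error. The infimum of their leakage lies between $\Lambda^*-t_e2^{-k}$ and $\Lambda^*$.*

*Proof.* See Appendix F.

For identical receivers, $\Lambda^*=1-(1-1/K)^d$ for every $r$.

### 5.2 Limited duration

The timetable of $\mathcal G_1$ can be exponentially long in $n$. The next theorem shows that this is unavoidable in general. Eve's $m$-th copy stops being available at a duration of about $1/\pi(m,t_e)$.

We also use a simpler scheme, whose duration is only logarithmic in $1/\eta$.

*Scheme $\mathcal G_3$.* There are $K$ tracks, any $m$ of which are $L$-wide, where
$$\ell=k,\qquad h=k+\lceil\log(2/\eta)\rceil,\qquad L=\lceil2nmh+8n\ln(2K^m/\eta)\rceil. \tag{4}$$
Alice runs Step 1 of the pad distribution, while Bob follows a uniform track $W$. On path 1, Bob announces $W$, and Alice answers with $G_W$ and $s\oplus P_W$.

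**Theorem 5.** *(a) For every $m\ge1$, a protocol for $k$-bit messages with reply size $K$, duration $T$, error $\delta$ and leakage $\epsilon$ satisfies both*
$$\epsilon\ge\Lambda_m(K,\delta)-T\pi(m,t_e)-m2^{-k}, \tag{5}$$
$$\epsilon\ge\big(1-2T\pi(m,t_e-t_b)\big)\Lambda_m(K,\delta)-m2^{-k}. \tag{6}$$

*(b) For $m>d$ and $\eta\in(0,1)$, the scheme $\mathcal G_1$ attains reply size $K$, error $\delta$ and leakage $\Lambda_{m-1}(K,\delta)+\eta$ with*
$$T\le \mathrm{poly}(n,m,k,\log K,1/\eta)\,/\,\pi(m,t_e).$$

*(c) For $m>d$ and $\eta\in(0,1)$, the scheme $\mathcal G_3$ has reply size $K$, is error-free and is $\big(\frac{m-1}K+\eta\big)$-hiding, with*
$$T=O\big(nm\,(k+\log(K/\eta))\,/\,\pi(m,t_e)\big).$$

*Proof.* See Appendix B for (a), and Appendix D for (b) and (c).

**Remark 2.** For $t_b=1$, the last improvement, from $\Lambda_{d+1}$ to $\Lambda_d$, is governed by the birthday problem. By Maclaurin's inequality, the uniform distribution maximizes the probability that independent draws are distinct. Hence
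$$\frac1{\pi(t_e+1,t_e)}=\prod_{j=1}^{t_e}\Big(1-\frac jn\Big)^{-1}\ge e^{t_e^2/(2n)}.$$

When Eve holds a constant fraction of the paths, both the unrestricted and the subexponential optimum have simple asymptotic forms.

**Corollary 3.** *Fix $t_b$ and $\beta\in(0,1)$. Let $n\to\infty$ with $t_e=\lfloor\beta n\rfloor$, $K/n\to\infty$, $k\ge2\log K$ and $\delta\to0$.*

*(a) With unrestricted duration, the optimal leakage is $(1+o(1))\,\dfrac{\beta n}{t_bK}$.*

*(b) Every protocol of duration $2^{o(n)}$ has leakage at least $(1-o(1))\,\dfrac{n}{t_bK}\ln\dfrac1{1-\beta}$.*

*(c) Error-free protocols of duration $O(n^2k)$ attain the bound in (b) up to a factor $1+o(1)$.*

*Proof.* See Appendix G.

## 6 Practical Consideration

The wireless example of [1] is the $(70,4,4,35,104)$-multipath setting, for which $\mathcal F_3$ is reported to have rate 17%. Here $d=8$. Suppose that Bob may send only one 104-bit packet, on a fixed frequency, so that $K=2^{104}$.

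**Leakage.** By Theorem 1, every error-free protocol for messages of at least 256 bits has leakage greater than $2^{-101}-2^{-200}$. The scheme $\mathcal G_3$ with $m=9$ and $\eta=2^{-110}$ attains $2^{-101}+2^{-110}$.

**Duration.** Let $\mu$ be uniform on 17 disjoint groups of four frequencies. Nine distinct groups cover 36 frequencies, so
$$\pi(9,35)\ge\prod_{j=1}^8(1-j/17)>0.074.$$
For $k=256$, equation (4) gives $L<8.7\times10^5$, and $\mathcal G_3$ takes fewer than $2.4\times10^7$ intervals. At one microsecond per interval this is about 24 seconds, ignoring the honest parties' switching time.

**Rate.** The right side of (3) exceeds $0.475$. Thus the same single packet from Bob supports rate 47% for sufficiently long messages, at essentially the same leakage. The first stage of $\mathcal G_2$ may be $\mathcal G_3$, since Appendix E uses only that this stage is hiding and has linear cost.

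## 7 Conclusion and Future Work

For long messages and unrestricted duration, we have determined how the privacy of multipath transmission depends on what the receiver sends back. When $t_b\le t_e<n$, the setting enters the answer only through $\lfloor t_e/t_b\rfloor$. A small leakage $\epsilon$ requires about $\log(d/\epsilon)$ bits from Bob, and that many suffice.

Three questions remain open. Our lower bound loses its force when $k$ is below $\log K$, so very short messages may admit smaller leakage. We have not determined the best rate at a given reply size, nor the polynomial factors in the duration. Finally, all our results concern a passive eavesdropper, and jamming would require a different analysis.

## Appendix A. Proof of Lemma 1

The first coordinate in (1) is nonnegative, and it vanishes only when $g=p$. This gives the formula for $\delta=0$. The upper bound comes from $p_\tau=g_\tau=1/K$.

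For the lower bound, let $f(x)=x(1-x)^m$. This function is increasing and concave on $[0,\frac1{m+1}]$, with derivative falling from 1 to 0, and it is decreasing on $[\frac1{m+1},1]$. Hence
$$\psi(x)=x-f\big(\min\{x,\tfrac1{m+1}\}\big)$$
is convex and nondecreasing. Also $\psi(x)\le x\phi_m(x)$, with equality for $x\le\frac1{m+1}$.

Every point $(x,y)$ of the form (1) therefore satisfies
$$y\ge\sum_\tau g_\tau\phi_m(g_\tau)\ge\sum_\tau\psi(g_\tau)\ge K\psi\Big(\frac{1-x}K\Big).$$
The right side is convex and nonincreasing in $x$. So the inequality holds on all of $\Gamma_m(K)$, and $\Lambda_m(K,\delta)\ge K\psi(\frac{1-\delta}K)$. For $K\ge m+1$, this equals $(1-\delta)\phi_m(\frac{1-\delta}K)$. ∎

## Appendix B. Proofs of Theorem 1 and Theorem 5(a)

Theorem 1 is the case $m=d$ of (5), since $\pi(d,t_e)=0$. We prove (5) and (6). Extend Bob's program arbitrarily, within his access limit, to histories that cannot occur in an honest execution.

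**The profile of a protocol.** Fix the message $s$ and Alice's coins $\rho$. Let $\tau(\sigma)$ be the reply when Bob's coins are $\sigma$, and number its possible values within $[K]$. Let $p_\tau$ be the probability of reply $\tau$. Let $g_\tau$ be the probability that the reply is $\tau$ and Bob outputs $s$.

This is a profile. The average of its point (1) over $\rho$ lies in $\Gamma_m(K)$, and the first coordinate of this average is the error probability. Therefore
$$\mathbb E_{\rho,\sigma}\,\phi_m(g_{\tau(\sigma)})\ge\Lambda_m(K,\delta). \tag{7}$$

**The copies.** Consider $m$ copies of Bob with fresh independent coins $\sigma_1,\dots,\sigma_m$. Each is shown Alice's actual transmissions on the paths it requests, and its own transmissions are discarded. Call copy $j$ *good* if the honest execution with inputs $(s,\rho,\sigma_j)$ has reply $\tau(\sigma)$ and output $s$.

Alice's transmissions are determined by $s$, $\rho$ and the reply. A good copy thus sees exactly what it would see in its own honest execution, and it outputs $s$. Given $(\rho,\sigma)$, the copies are independent and identically distributed. Each is good with probability $g=g_{\tau(\sigma)}$, so some copy is good with probability $\phi_m(g)$.

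**Eve's access limit.** An *overflow* occurs if, in some interval, the copies together request more than $t_e$ paths. Eve runs the copies and outputs the list $\mathcal L$ of their outputs. If an overflow occurs, she stops and outputs the empty list.

Given $(\rho,\sigma)$, the requests in any one interval are independent and identically distributed sets of size at most $t_b$. An overflow thus has conditional probability at most $T\pi(m,t_e)$, and
$$\Pr(s\in\mathcal L\mid\rho,\sigma)\ge\phi_m(g)-T\pi(m,t_e). \tag{8}$$

For a multiplicative bound, put $\pi'=\pi(m,t_e-t_b)\ge\pi(m,t_e)$. For each $j$, an overflow implies that the copies other than $j$ request more than $t_e-t_b$ paths in some interval. That event is independent of $\sigma_j$ and has probability at most $T\pi'$. The probability that some copy is good and an overflow occurs is therefore at most $\min(1,mg)\,T\pi'$. Since $\phi_m(g)\ge1-e^{-mg}\ge\frac12\min(1,mg)$, we obtain
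$$\Pr(s\in\mathcal L\mid\rho,\sigma)\ge(1-2T\pi')\,\phi_m(g). \tag{9}$$

**From a list to leakage.** Write $\mathcal L(s)$ for the list when the message is $s$, and fix any $s_2$. Since $|\mathcal L(s_2)|\le m$, some $s_1$ satisfies $\Pr(s_1\in\mathcal L(s_2))\le m2^{-k}$. The list is a function of Eve's view, so
$$\epsilon\ge\Pr(s_1\in\mathcal L(s_1))-m2^{-k}.$$
Averaging (8) and (9) and applying (7) gives (5) and (6). If $1-2T\pi'<0$, then (6) is trivial. ∎

## Appendix C. Proofs of Lemmas 2 and 3

**Lemma 2(a).** Fix $S\in\mathcal S$, and fix $L$ intervals in which its tracks occupy more than $t_e$ paths. In each of these intervals, Eve's chosen set omits at least one occupied path. Conditionally on the past, Alice uses such a path with probability at least $1/n$.

The number of intervals in which this happens stochastically dominates a binomial variable with mean $L/n$. Except with probability $e^{-L/(8n)}$, it is at least $L/(2n)\ge mh$. Each such interval belongs to $I(w)\cap U$ for some $w\in S$, so some track of $S$ is uncaught. A union bound over $\mathcal S$ proves (a).

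**Lemma 2(b).** Fix Eve's coins, the paths $A_i$, and a possible view of Step 1. By induction on the intervals, a string $X$ produces this view exactly when it agrees with the bits observed in the view. This is true also for an adaptive Eve. Since $X$ is independent of her coins, the paths and the matrices, the bits $X_U=(X_i)_{i\in U}$ are uniform given $\Omega$. The other bits are fixed, so the pads are affine functions of $X_U$.

Condition on Step 1. Fix vectors $a_w\in\mathbb F_2^\ell$, one for each track, with $a_{w_0}\ne0$ for some uncaught $w_0$. Condition also on all matrices other than $G_{w_0}$. The vector $a_{w_0}^{\mathsf T}G_{w_0}$ is uniform. Hence, in the form $\sum_wa_w^{\mathsf T}P_w$, the coefficients of the $X_i$ with $i\in I(w_0)\cap U$ are independent uniform bits. They all vanish with probability at most $2^{-h}$.

There are at most $2^{N\ell}$ choices of $(a_w)$. So, except with probability $2^{N\ell-h}$, every such form depends on $X_U$ and is unbiased given $\Omega$. Every Fourier coefficient of the conditional law of the pads that involves an uncaught track then vanishes. By Fourier inversion, this law is the product of the uniform law on the uncaught pads and the law of the caught pads.

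**Lemma 2(c).** Apply the same argument to the fewer than $2^\ell$ nonzero forms $a^{\mathsf T}P_w$. ∎

**Lemma 3(a).** Reserve $L$ intervals for each $S\in\mathcal S$. In those intervals, assign the tracks of $S$ consecutive arcs of $\mathbb Z_n$ whose lengths are their widths. The union has size $\min(n,\sum_{w\in S}t(w))>t_e$. The other tracks are assigned arbitrarily.

**Lemma 3(b).** Draw all the sets $B_i(w)$ independently from a distribution attaining $\pi(m,t_e)$. For a fixed set of $m$ tracks, the number of intervals in which they occupy more than $t_e$ paths is binomial with mean at least $2L$. It is less than $L$ with probability at most $e^{-L/4}$. Since $N^me^{-L/4}<1$, some timetable works for all sets of $m$ tracks. ∎

## Appendix D. Proofs of Theorem 2 and Theorem 5(b), (c)

We analyze $\mathcal G_1$ for general $m>d$.

**Reply and reliability.** Alice observes only $\tau_W\in[K]$. Bob is correct whenever $v_W=1$. His error probability is therefore at most the average of $1-\sum_\tau g_\tau$ over the mixture, which is at most $\delta$.

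**Secrecy.** Give Eve everything sent after Step 1 of the pad distribution. Let $\Omega'$ consist of $\Omega$, $W$, the profile and all the labels. Its law does not depend on $s$. Moreover, $\Omega$, $W$ and the pair (profile, labels) are mutually independent. Call $\Omega'$ *bad* if one of the following occurs:

1. $|\mathcal C|\ge m$;
2. the conclusion of Lemma 2(b) fails;
3. $W\in\mathcal C$;
4. some caught track has label $(\tau_W,1)$.

By (2) and Lemma 2, each of the first two events has probability at most $\eta/3$. The third event occurs without the first with probability at most $(m-1)/N\le\eta/3$.

Now condition on the profile, and on values of $\Omega$ and $W$ for which none of the first three events occurs. There are at most $m-1$ caught tracks. Their labels are independent of each other and of the label of $W$. So the fourth event has conditional probability at most $\sum_\tau p_\tau\phi_{m-1}(g_\tau)$. Altogether,
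$$\Pr(\Omega'\text{ is bad})\le\Lambda_{m-1}(K,\delta)+\eta .$$

Condition on a value of $\Omega'$ that is not bad. The keys remain independent and uniform, and they are independent of the pads. The reply is fixed. The encrypted items of the caught tracks are functions of the caught pads and of keys other than $\kappa_{\tau_W}$. By Lemma 2(b), the encrypted items of the uncaught tracks are jointly uniform, independently of the caught pads and of all the keys.

Thus $\kappa_{\tau_W}$ is uniform and independent of everything Eve sees before the delivery. The conditional law of her entire view consequently does not depend on $s$. Let $\nu$ be the law of her view restricted to the event that $\Omega'$ is not bad. This measure shows that $\mathcal G_1$ is $(\Lambda_{m-1}(K,\delta)+\eta)$-hiding.

**Duration.** Alice speaks in at most $T_0+N(T_0+2\ell)+k$ intervals, using one path at a time. With the other parameters fixed, $\ell$, $h$, $L$ and $T_0$ are $O(k)$. Taking $m=d+1$ proves Theorem 2. Since $L>4m\ln N$, Lemma 3(b) allows $T_0=\lceil2L/\pi(m,t_e)\rceil$, which proves Theorem 5(b).

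**The scheme $\mathcal G_3$.** Bob always knows $P_W$, so there is no error. For the analysis, let all $K$ matrices be drawn in advance and included in $\Omega$, although only $G_W$ is sent. The track $W$ is independent of $\Omega$.

By (4) and Lemma 2(a), we have $|\mathcal C|\le m-1$ except with probability $\eta/2$. In that case $W$ is caught with probability at most $(m-1)/K$. By Lemma 2(c), the probability that $W$ is uncaught and $P_W$ is not uniform given $(\Omega,W)$ is at most $2^{k-h}\le\eta/2$. Outside these events, $s\oplus P_W$ is uniform given $(\Omega,W)$. This proves the hiding property.

Finally, $T\le2T_0+2k$. Equation (4) and Lemma 3(b) give the stated duration. ∎

## Appendix E. Proof of Theorem 3

Write $t=t_{ab}$ and $\beta=t_e/n$. Choose $\gamma>0$ smaller than the gap between $R$ and the right side of (3). Put
$$u=\lceil(1-\beta-\gamma)tq\rceil,\qquad b=u\lambda-tq-1 .$$

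**The block code.** A block consists of $tq$ packets. There is a binary $b\times tq\lambda$ matrix $H$ such that the columns belonging to any $u$ packets have rank $b$. Indeed, a uniform matrix fails for a given set of packets with probability at most $2^{b-u\lambda}=2^{-tq-1}$, and there are at most $2^{tq}$ sets.

To send $y\in\mathbb F_2^b$, Alice transmits a uniform solution $x$ of $Hx=y$. By the rank condition, any $tq-u=\lfloor(\beta+\gamma)tq\rfloor$ packets of $x$ are jointly uniform for every $y$. The string $y$ contains the next key, encoded in $\lceil q\log n\rceil$ bits, and $b-\lceil q\log n\rceil$ message bits. If Bob has the first key, he decodes every block. The error and the reply size are therefore those of the first stage.

**One block.** Suppose that the current key $J$ is uniform and independent of the pair consisting of $y$ and Eve's earlier view. Compare the real block with an ideal block, in which $x$ is uniform and independent of everything else.

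Fix $J$, $y$ and the earlier view. Every view of the block that contains at most $tq-u$ packets has the same probability in the two experiments. In the ideal experiment, $J_i$ is independent of the past. The number of packets that Eve reads in interval $i$ thus lies in $[0,t]$ and has conditional mean at most $\beta t$. By Azuma–Hoeffding, she reads more than $tq-u$ packets with probability at most $e^{-2\gamma^2q}$. The two joint laws of $y$ and her view are therefore within $e^{-2\gamma^2q}$.

**All blocks.** Suppose first that the initial key is uniform and independent of Eve's view of the first stage. Replace the blocks by ideal blocks one at a time, starting with the first. Once the preceding blocks are ideal, the key of the next block satisfies the independence assumption above. The later blocks are generated from that block's $y$, the fixed message and fresh coins.

Each replacement therefore changes the law of Eve's complete view by at most $e^{-2\gamma^2q}$. The final experiment does not depend on the message. So the leakage in this case is at most $2qe^{-2\gamma^2q}$.

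**The first stage.** By Theorem 2, the first stage can be made $\epsilon_1$-hiding with $\epsilon_1\le\Lambda_d(K,\delta)+\eta/2$. The joint law of Eve's view and the initial key then dominates the product of $\nu$ and the uniform law. It is thus a mixture, not depending on $s$, that puts weight at least $1-\epsilon_1$ on the case just analyzed. The total leakage is at most $\epsilon_1+2qe^{-2\gamma^2q}$, which is at most $\Lambda_d(K,\delta)+\eta$ for large $q$.

**Rate.** The first stage costs $O(q)$ bits. As $q\to\infty$, the rate is
$$\frac{q\,(b-\lceil q\log n\rceil)}{q^2t\lambda+O(q)}\ \longrightarrow\ 1-\beta-\gamma-\frac1\lambda-\frac{\log n}{t\lambda}>R. \qquad ∎$$

## Appendix F. Proof of Theorem 4

**Lower bound.** Take $(m_j)$ attaining $\Lambda^*$, and let $M=\sum_jm_j$. We may assume $M\ge1$. Note that $M\le t_e$ and that $M<K_j$ for every $j$.

Eve runs $m_j$ copies of receiver $j$, showing each copy the actual transmissions of all the other honest parties on the paths it requests. She never needs more than $t_e$ paths.

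For a fixed $j$, regard the other honest parties together as the sender in Appendix B. Let $g^{(j)}$ be the probability that a copy of receiver $j$ is good, given all the honest coins. By (7) and Lemma 1,
$$\mathbb E\,(1-g^{(j)})^M\le1-\Lambda_M(K_j,0)=(1-1/K_j)^M .$$
Given the honest coins, all the copies are independent. By Hölder's inequality, the probability that none is good is
$$\mathbb E\prod_j(1-g^{(j)})^{m_j}\le\prod_j\Big(\mathbb E\,(1-g^{(j)})^M\Big)^{m_j/M}\le\prod_j\Big(1-\frac1{K_j}\Big)^{m_j}.$$
So a list of at most $t_e$ outputs contains the message with probability at least $\Lambda^*$. The last step of Appendix B gives the lower bound.

**Construction.** Give receiver $j$ a separate set of $N'$ tracks of width $t_j$, and run a single pad distribution for all $N=rN'$ tracks. Let $\mathcal S$ consist of the inclusion-minimal sets of total width greater than $t_e$. Each has at most $t_e+1$ members. Use the timetable of Lemma 3(a).

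Alice draws independent uniform keys $\kappa_{j,\tau}$ for $j\in[r]$ and $\tau\in[K_j]$. For each track $w$ of receiver $j$, she draws an independent uniform label $\tau_w\in[K_j]$. She sends $(\tau_w,\kappa_{j,\tau_w})$, extended to a common length $\ell$ and encrypted with $P_w$. Receiver $j$ follows a uniform track $W_j$ from his set and replies $\tau_{W_j}$ on path 1. Alice then sends $s\oplus\kappa_{j,\tau_{W_j}}$ for every $j$. The protocol is error-free and has the required reply sizes.

**Secrecy.** Given $\eta>0$, choose $N'$, then $h$, then $L$ sufficiently large. Except with probability $\eta$, the following all hold: the caught tracks have total width at most $t_e$, the conclusion of Lemma 2(b) holds, and no $W_j$ is caught. The first two come from Lemma 2, and the third costs at most $t_e/N'$.

Condition on values of $\Omega$ and $(W_j)$ with these properties, and let $m_j'$ be the number of caught tracks of receiver $j$. Then $\sum_jm'_jt_j\le t_e$. The probability that no caught track has the same label as the chosen track of its receiver is
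$$\prod_j(1-1/K_j)^{m_j'}\ge1-\Lambda^* .$$
In that case, none of the $r$ keys used for delivery occurs in a caught item. As in Appendix D, these keys are jointly uniform and independent of Eve's view before the delivery. The protocol is therefore $(\Lambda^*+\eta)$-hiding. ∎

## Appendix G. Proof of Corollary 3

For $m=\Theta(n)$, Lemma 1 and the assumptions give
$$\Lambda_m(K,\delta)=(1+o(1))\frac mK,\qquad m2^{-k}\le\frac m{K^2}=o\Big(\frac mK\Big). \tag{10}$$
Part (a) follows from Corollary 1 with $m=d$.

Let $\theta=\frac1{t_b}\ln\frac1{1-\beta}$. Fix $\gamma\in(0,1)$, and put $m_\pm=\lfloor(1\pm\gamma)\theta n\rfloor$. Suppose that a set drawn from $\mu$ contains path $j$ with probability $x_j$. Then $\sum_jx_j\le t_b$, and concavity of $\phi_m$ gives
$$\mathbb E\,|B_1\cup\dots\cup B_m|=\sum_j\phi_m(x_j)\le n\,\phi_m(t_b/n).$$
Equality holds for uniform sets of size $t_b$. Moreover,
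$$\phi_{m_\pm}(t_b/n)\to1-(1-\beta)^{1\pm\gamma},$$
and this limit is greater than $\beta$ for $m_+$ and less than $\beta$ for $m_-$. Changing one set changes the size of the union by at most $t_b$. McDiarmid's inequality therefore gives a constant $c>0$ such that, for large $n$,
$$\pi(m_-,t_e-t_b)\le e^{-cn},\qquad \pi(m_+,t_e)\ge\tfrac12 .$$

If $T=2^{o(n)}$, then (6) and (10) with $m=m_-$ give $\epsilon\ge(1-\gamma-o(1))\,\theta n/K$. Since $\gamma$ is arbitrary, this proves (b).

Theorem 5(c) with $m=m_+$ and $\eta=1/K$ gives an error-free protocol with leakage at most $(1+\gamma)\theta n/K$. Its duration is $O(n^2k)$, with a constant independent of $\gamma$. Letting $\gamma$ tend to zero sufficiently slowly with $n$ proves (c). ∎
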